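# Learning to Rank with Arbitrary Position Rewards: Joint Exploration and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A service shows each user $L$ out of $N$ items and earns a reward that decreases with the position of the first relevant one. Combes, Magureanu, Proutière and Laroche proved a regret lower bound $c(\theta)\log T$ for this problem and matched it for two families of reward functions. For the remaining ones, they conjectured that it is still optimal to explore one suboptimal item per list. We show that this conjecture is false. It already fails for the DCG and reciprocal-rank discounts, and its worst-case loss is a factor of exactly $\min(L-1,N-L)$. It does hold for a class that contains both known families and all concave rewards. We then give an algorithm with regret at most $c(\theta)\log T+\tilde O(\sqrt{\log T})$ for every non-increasing reward function. The remainder is nearly linear in $N$ and polynomial in $L$, whereas earlier bounds with the optimal constant have remainders exponential in $L$. The algorithm also has worst-case regret $\tilde O(\sqrt{NT})$.

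**Keywords:** learning to rank; cascade model; multi-armed bandits; asymptotic optimality

## 1. INTRODUCTION

We study online ranking for users who read a list from the top and stop at the first relevant item. To rule out an apparently poor item, the system has to display it. A high position gives reliable feedback but displaces valuable items. A low position costs less but is seldom reached. The best compromise depends on the reward $r(l)$ earned from a click in slot $l$.

Combes et al. [1] expressed the smallest possible regret as the value $c(\theta)$ of a linear program over all lists. Their main theorem shows that the algorithm PIE attains this value when $r$ is constant, and when every decrement $r(l)-r(l+1)$ is at least $r(L)$. The second condition forces $r(L-1)\ge 2r(L)$, so neither case covers linear, DCG or reciprocal-rank discounts on lists of ordinary length, apart from linear ones that end very close to zero. For general $r$, they conjectured that the program is solved by inserting suboptimal items into the optimal list one at a time.

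We remove the restriction on $r$. Our contributions are the following.

(i) We disprove the conjecture and determine the exact worst-case price of exploring one item at a time (Theorem 1, Proposition 2).

(ii) We prove the conjecture for a class of rewards that includes both cases of [1] and all concave rewards (Proposition 1).

(iii) We propose JIE (Joint Item Exploration), which is asymptotically optimal for every non-increasing reward function (Theorem 2). It needs no tuning, allows ties between items, and has a finite-time bound polynomial in $L$.

## 2. RELATED WORK

The closest work is [1]. Besides being optimal only for the two families above, its bound for PIE has an additive term of order $N^2L\prod_{l<L}(1-\theta_l)^{-2}$, where $\theta_l$ is the $l$-th largest relevance probability. Kveton et al. [2] introduced the model with constant rewards and analyzed CascadeKL-UCB. Vial et al. [3] showed that the minimax regret of that model is $\tilde\Theta(\sqrt{NT})$ when $N$ is large compared with $L$.

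In the position-based model, Lagrée et al. [4] showed that one suboptimal item per list suffices. Yasuda et al. [5] reach the optimal constant in the same way when browsing depth is observed. In those models, the chance that a slot is examined does not depend on the items above it. Our counterexamples exploit this dependence.

General methods for structured bandits [6, 7, 8] estimate the parameters and then follow the solution of the lower-bound program. Applied directly here, they have $N!/(N-L)!$ arms. For example, the bound for OSSB [7] has a term proportional to the number of arms and assumes that the program has a unique solution. Cuvelier et al. [9] solve the corresponding program in polynomial time for Gaussian semi-bandits, where rewards are linear and every selected item is observed.

We borrow the plug-in principle from [6, 7, 8] and our default list from CascadeKL-UCB. Our solver uses color coding [10], which Farina and Gatti [11] applied to cascade auctions. Our worst-case bound follows the variance-aware arguments of [3, 12].

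## 3. SYSTEM MODEL

### 3.1 Items and Feedback

We use the single-topic model of [1, Section 4], with $2\le L<N$. In each round, item $i$ is relevant with unknown probability $\theta_i$, independently across items and rounds. For the analysis, label the items so that $1>\theta_1\ge\dots\ge\theta_N\ge0$, and put $q_i=1-\theta_i$.

A list $u=(u_1,\dots,u_L)$ consists of distinct items. Displaying it gives one sample of each item up to and including the first relevant one, and of all $L$ items if none is relevant. Define
$$Q_m(u)=\prod_{s\le m}q_{u_s},\qquad P_m=\prod_{s\le m}q_s .$$
Item $i$ is sampled with probability $o_i(u)=Q_{l-1}(u)$ if $u_l=i$, and $o_i(u)=0$ if $i\notin u$.

### 3.2 Rewards and Regret

The known rewards satisfy $1\ge r(1)\ge\dots\ge r(L)>0$. Let $\Delta_l=r(l)-r(l+1)$ for $l<L$, and $\Delta_L=r(L)$. The expected reward of $u$ is $r(1)-\sum_m\Delta_mQ_m(u)$. Hence $u^\star=(1,\dots,L)$ is optimal, and the gap of $u$ is
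$$g(u)=\sum_{m=1}^L\Delta_m\,(Q_m(u)-P_m).$$
The regret is $R(T)=\mathbb E\sum_{n\le T}g(u(n))$. An algorithm is *uniformly good* if $R(T)=o(T^a)$ for all $\theta$ and all $a>0$.

Let $I$ denote the Bernoulli Kullback–Leibler divergence, and set
$$S=\{i:\theta_i<\theta_L\},\qquad d_i=\frac1{I(\theta_i,\theta_L)},\qquad D=\sum_{i\in S}d_i .$$

## 4. ARBITRARY REWARD FUNCTIONS

### 4.1 Regret Lower Bound

By [1, Theorem 1], every uniformly good algorithm satisfies $\liminf_T R(T)/\log T\ge c(\theta)$, where
$$c(\theta)=\min\Big\{\sum_uc_ug(u):\ c_u\ge0,\ \ \sum_uc_uo_i(u)\ge d_i\ \ \forall i\in S\Big\}.\tag{1}$$
Lemma 6 in the Appendix recalls the argument, allowing ties.

For $1\le a\le l\le L$, define
$$F_{l,a}(x)=\sum_{m=l}^L\Delta_m\,(\theta_{a+m-l}-x)\prod_{s=a}^{a+m-l-1}q_s .$$
The list $w^i_l=(1,\dots,l-1,i,l,\dots,L-1)$ has gap $P_{l-1}F_{l,l}(\theta_i)$ and samples $i$ with probability $P_{l-1}$. The best solution of (1) that uses only these lists therefore has value
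$$c_1(\theta)=\sum_{i\in S}d_iy_i,\qquad y_i=\min_{l\le L}F_{l,l}(\theta_i).$$
The conjecture in [1, Section 4.1] is that this solution is always optimal.

**THEOREM 1.** *Let $\nu=\min(L-1,N-L)$. For all $r$ and $\theta$,*
$$c(\theta)\le c_1(\theta)\le\nu\,c(\theta).$$
*For every $N$ and $L$, the supremum of $c_1(\theta)/c(\theta)$ equals $\nu$, even over strictly decreasing $r$ and distinct $\theta_i\in(0,1)$.*

This is a limitation on algorithms. Suppose a uniformly good algorithm shows two or more items of $S$ in only $o(\log T)$ rounds on average, as PIE does [1, Lemma 1]. By Lemmas 2(a) and 6, its regret is at least $(c_1(\theta)-o(1))\log T$.

The reason for the separation is simple. Moving a very relevant item down the list has a cost, and several explored items placed above it can share that cost.

**PROPOSITION 1.** *If $l\mapsto\min(\Delta_l,\Delta_L)$ is non-decreasing, then $c(\theta)=c_1(\theta)$ for all $\theta$.*

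This covers both cases of [1], every concave reward ($\Delta_1\le\dots\le\Delta_{L-1}$), and every reward when $L=2$.

**PROPOSITION 2.** *Let $L\ge3$ and $N\ge L+2$. If*
$$\Delta_{L-1}<\Delta_{L-2}=\min_{l\le L-2}\Delta_l<\Delta_L/2,$$
*then $c(\theta)<c_1(\theta)$ on a non-empty open set of parameters.*

For strictly convex $r$, only the last inequality needs checking. It holds for:

- DCG, $r(l)=1/\log_2(1+l)$, when $L\ge4$;
- reciprocal rank, $r(l)=1/l$, when $L\ge5$;
- geometric discounts, $r(l)=\rho^{l-1}$, when $\sqrt3-1<\rho<1$.

### 4.2 Optimal Algorithms

**Templates.** A *template* $\tau$ is a word of length $L$ whose letters are stars or distinct items, with at least one item. Let $l(\tau)$ be the slot of its first item. Given a *base list* $j$ containing no item of $\tau$, let $\tau[j]$ be the list obtained by replacing the stars with $j_1,j_2,\dots$ in order. With $u=\tau[j]$ and $l=l(\tau)$, put
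$$\bar g(\tau)=\sum_{m=l}^L\Delta_m\Big(\prod_{s=l}^mq_{u_s}-\prod_{s=l}^mq_{j_s}\Big),\qquad \bar o_i(\tau)=\prod_{s=l}^{m-1}q_{u_s}\ \text{ if }\tau_m=i,$$
and $\bar o_i(\tau)=0$ if $i\notin\tau$. Then $|\bar g|\le1$, and for $i\in\tau$,
$$g(u)=g(j)+Q_{l-1}(j)\,\bar g(\tau),\qquad o_i(u)=Q_{l-1}(j)\,\bar o_i(\tau).\tag{2}$$
A *trial* of $\tau$ displays $\tau[j]$ repeatedly until a user reaches slot $l(\tau)$. Counting trials instead of rounds removes the exponentially small factor $Q_{l-1}(j)$ from the analysis.

**Indexes.** Epoch $k\ge1$ consists of the rounds $e^{k-1}\le n<e^k$. Let $t_i$ and $\hat\theta_i$ be the current sample count and empirical mean of item $i$, with $\hat\theta_i=0$ if $t_i=0$. In epoch $k$, its index is
$$b_i=\max\{x\le1:\ t_iI(\hat\theta_i,x)\le f_k\},\qquad f_k=k+4\log(k+1),$$
with $b_i=1$ if $t_i=0$. The *index list* holds the $L$ items of largest index, in decreasing order of index.

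**Plans.** The *checkpoint* of epoch $k$ is its first round, if any, in which every item of the index list has at least $e^{k/2}$ samples. At the checkpoint, record the index list as the base list $j$, record the empirical means, and set
$$\hat S=\{i\notin j:\ \hat\theta_i\le\hat\theta_{j_L}-k^{-1/4}\}.$$
For $i\in\hat S$, let $\hat d_i$ be $1/I(\hat\theta_i,\hat\theta_{j_L})$ rounded up to a multiple of $1/k$. Define $\hat g,\hat o_i$ like $\bar g,\bar o_i$, using the recorded means and rounding each $\Delta_m$ down to a multiple of $1/(kL)$. The *plan* is a basic optimal solution, over templates with items in $\hat S$, of
$$\min_{z\ge0}\ \sum_\tau z_\tau\hat g(\tau)\quad\text{s.t.}\quad\sum_\tau z_\tau\hat o_i(\tau)\ge\hat d_i\ \ \forall i\in\hat S,\qquad\sum_\tau z_\tau\le2\sum_{i\in\hat S}\hat d_i .\tag{3}$$
This program is feasible: give weight $\hat d_i$ to $(i,\star,\dots,\star)$.

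> **Algorithm JIE, epoch $k$**
>
> 1. Display the current index list until the checkpoint.
> 2. Keep displaying the current index list while solving (3), with one step of the solver of Lemma 9 per round.
> 3. Round each $z_\tau$ independently to an adjacent integer with mean $z_\tau$. Run that many trials of $\tau$, using at most $e^{k/5}$ rounds in total.
> 4. Display the current index list for the rest of the epoch.
>
> Work left unfinished at the end of the epoch is dropped.

The variant JIE$_1$ uses an explicit plan. For each $i\in\hat S$, it gives weight $\hat d_i$ to the template that minimizes $\hat g$ among those whose only item is $i$. This takes $O(NL)$ operations, by the recursion $F_{l,l}(x)=\Delta_l(\theta_l-x)+q_lF_{l+1,l+1}(x)$.

Both algorithms use $O(N+L\log N)$ operations per round, counting an index evaluation as one operation. The solver of JIE has total time and memory $2^{O(L)}(Nk)^{O(1)}$. Because epochs grow exponentially, it fits into an epoch once $k$ exceeds a constant multiple of $L+\log N$. The next theorem includes the regret caused by this delay.

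Let $\gamma$ be the smallest positive difference $\theta_a-\theta_i$ with $a\le L$, or $1$ if there is none.

**THEOREM 2.** *There is a universal constant $C$ such that, for every $r$, every $\theta$ and every $T\ge3$, JIE satisfies*
$$R(T)\le c(\theta)\log T+C\,N H^8\sqrt{\log T},\tag{4}$$
*where*
$$H=L+\frac1\gamma+\log N+\log\frac2{1-\theta_1}+\log\log T .$$
*In particular, $R(T)/\log T\to c(\theta)$. Moreover,*
$$R(T)\le C\sqrt{NT\log(NT)}+CN\log^2(NT).\tag{5}$$
*JIE$_1$ satisfies both bounds with $c_1(\theta)$ in place of $c(\theta)$.*

Thus JIE$_1$ is already optimal under the condition of Proposition 1. We have not optimized the exponent $8$. The gain over [1] is in the class of rewards and in the dependence on $N$ and $L$, and not in the dependence on $\gamma$.

### 4.3 Proofs: Lower Bounds

In this subsection, the base list is $u^\star$ and templates have their items in $S$.

#### 4.3.1 Preliminaries

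**LEMMA 1.** *We have*
$$c(\theta)=\min\Big\{\sum_\tau z_\tau\bar g(\tau):\ z\ge0,\ \ \sum_\tau z_\tau\bar o_i(\tau)\ge d_i\ \ \forall i\in S\Big\}.$$
*Some minimizer $z^\star$ meets all constraints with equality and has $\sum_\tau z^\star_\tau\le D$.*

**Proof.** Fix a list $u$ and a set $J\subset S$ of its items. We construct a random list $U=\tau[u^\star]$, where $\tau$ has item set $J$ (and $U=u^\star$ if $J=\emptyset$), such that
$$\mathbb E\,g(U)\le g(u),\qquad \mathbb E\,o_i(U)=o_i(u)\quad\forall i\in J.\tag{6}$$

Append to $u$ the items of $\{1,\dots,L\}$ that it omits, and extend $Q_m$ and $o_i$ to such longer words. Call the letters outside $J$ *fillers*. If the fillers are not in increasing order, the word has the form $w=(w_1,b,v,a,w_2)$, where $b>a$ are fillers and $v$ is a possibly empty word in $J$. Choose $\lambda\in[0,1]$ with $q_b=\lambda q_a+1-\lambda$. Replace $w$ by
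$$w'=(w_1,a,v,b,w_2)\ \text{ with probability }\lambda,\qquad w''=(w_1,v,a,b,w_2)\ \text{ otherwise.}$$

For a letter of $v$, the factor $q_b$ in its sampling probability becomes $q_a$ or $1$, so the expectation is unchanged. Other letters of $J$ are unaffected.

The product $Q_m$ can change only if $m=|w_1|+1+h$ with $0\le h\le|v|$. Let $A$ be the product of the $q_i$ over $w_1$ and the first $h$ letters of $v$. Then $Q_m(w)=q_bA$, $Q_m(w')=q_aA$ and $Q_m(w'')\le A$. So no $Q_m$ increases in expectation.

Each step removes one inversion among the fillers and moves no letter of $J$ to the right. When the fillers are sorted, the first $L$ letters form a list satisfying (6).

Now take an optimal solution of (1), and let $d_i'=\sum_uc_uo_i(u)\ge d_i$. Apply the construction to each $u$, placing each of its items $i\in S$ in $J$ with probability $d_i/d_i'$. Averaging gives an optimal solution with equality constraints, supported on $u^\star$ and lists $\tau[u^\star]$. Drop $u^\star$ and set $z_\tau=P_{l(\tau)-1}c_{\tau[u^\star]}$. By (2), this invertible change of variables preserves the objective and the constraints. Finally, $\sum_i\bar o_i(\tau)\ge1$ for every $\tau$, so summing the equalities gives $\sum_\tau z^\star_\tau\le D$. □

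**LEMMA 2.** *(a) For every list $u$ and every $i\in S$, $g(u)\ge y_io_i(u)$.*

*(b) If $\tau$ has items $i_1,\dots,i_p$ in slots $l_1<\dots<l_p$, then*
$$\bar g(\tau)=\sum_{h=1}^p\bar o_{i_h}(\tau)\,F_{l_h,\,l_h-h+1}(\theta_{i_h}).$$

**Proof.** (a) We may assume $u_l=i$ for some $l$. Note that $Q_m(w^i_a)$ equals $P_m$ for $m<a$ and $q_iP_{m-1}$ for $m\ge a$. Also $Q_m(u)\ge q_iP_{m-1}$ for $m\ge l$. If $l=1$, this gives $g(u)\ge g(w_1^i)\ge y_i$.

If $l\ge2$, then $o_i(u)\in[P_{l-1},1]$. Write $o_i(u)=\lambda P_{a-1}+(1-\lambda)P_a$ with $1\le a<l$ and $\lambda\in[0,1]$. We claim that for all $m$,
$$Q_m(u)\ge\lambda Q_m(w^i_a)+(1-\lambda)Q_m(w^i_{a+1}).$$
For $m<a$ the right side is $P_m$, and for $m\ge l$ it is $q_iP_{m-1}$. For $a\le m<l$ it is at most $\lambda P_{a-1}+(1-\lambda)P_a=Q_{l-1}(u)\le Q_m(u)$. This proves the claim. Hence $g(u)\ge\lambda g(w^i_a)+(1-\lambda)g(w^i_{a+1})\ge y_io_i(u)$.

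(b) Let $u^h$ be the list obtained by turning all but the first $h$ items of $\tau$ into stars and then filling the stars. Put $l=l_h$ and $a=l-h+1$. The lists $u^h$ and $u^{h-1}$ agree before slot $l$. They continue with $(i_h,a,a+1,\dots)$ and $(a,a+1,\dots)$ respectively. So $g(u^h)-g(u^{h-1})=o_{i_h}(u^p)F_{l,a}(\theta_{i_h})$. Sum over $h$ and use (2). □

#### 4.3.2 Proof of Theorem 1

The inequality $c\le c_1$ is immediate. By Lemma 1, the other one follows if every template satisfies
$$\sum_iy_i\bar o_i(\tau)\le\nu\,\bar g(\tau).$$
Lemma 2(a) gives this when $\tau$ has at most $\nu$ items. Otherwise $\tau$ has $L$ items and $\nu=L-1$. Let $i$ be its last item, and let $\tau'$ be $\tau$ with $i$ turned into a star. Since $F_{L,1}\ge F_{L,L}$, Lemma 2(b) gives $\bar g(\tau)\ge\bar g(\tau')+y_i\bar o_i(\tau)$. The inequality for $\tau'$ then implies the one for $\tau$.

For sharpness, consider the limiting instance
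$$\theta=(1,\underbrace{\tfrac12,\dots,\tfrac12}_{L-1},0,\dots,0),\qquad\Delta_1=2^{-L},\quad\Delta_L=\tfrac12,\quad\Delta_l=0\text{ otherwise}.$$
All $d_i$ equal $d=1/\log2$. We have $F_{1,1}(0)=2^{-L}$ and $F_{l,l}(0)=2^{l-L-2}$ for $l\ge2$. Hence $c_1=(N-L)\,d\,2^{-L}$.

Arrange $S$ on a cycle. Take the $N-L$ templates that begin with $\nu$ consecutive items of the cycle and end with stars. Each of these lists contains item 1, so $\bar g=2^{-L}$, and each of the $\nu$ items has $\bar o_i=1$. For $\epsilon>0$, the weights $(1+\epsilon)d/\nu$ satisfy the constraints of Lemma 1 strictly and cost $(1+\epsilon)c_1/\nu$.

The quantities $\bar g,\bar o_i,d_i,y_i$ are continuous in $(\theta,\Delta)$ at this point. Approach it through instances with distinct $\theta_i\in(0,1)$ and all $\Delta_l>0$. The same weights are eventually feasible, so $\liminf c_1/c\ge\nu/(1+\epsilon)$. □

#### 4.3.3 Proof of Proposition 1

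Fix $i\in S$ and write $x=\theta_i$, $y=y_i$. By Lemmas 1 and 2(b), it suffices to prove $F_{l,a}(x)\ge y$ for all $a\le l$. For $s\le L$, define
$$\psi(m,s)=\Delta_m(\theta_s-x)-y\theta_s\quad(m<L),\qquad\psi(L,s)=\Delta_L(\theta_s-x)-y .$$
We use two observations.

1. If $s\ge2$ and $\psi(m,s)\ge0$, then $\psi(m,s-1)\ge\psi(m,s)$. This is clear for $m=L$. For $m<L$, the hypothesis forces $\Delta_m\ge y$, so $\psi$ is non-decreasing in $\theta_s$.
2. If $\psi(m,s)<0$, then $m<L$ and $\Delta_1\le\dots\le\Delta_m$. Indeed, $0\le y\le\Delta_L(\theta_L-x)$ forces $\Delta_m<\Delta_L$, and the assumption on $r$ applies.

Fix $a$. Since $\sum_{s=a}^{b-1}P_{s-1}\theta_s+P_{b-1}=P_{a-1}$ for $b\ge a$,
$$\Sigma_h:=P_{a-1}\big(F_{a+h,a}(x)-y\big)=\sum_{s=a}^{L-h}P_{s-1}\,\psi(s+h,s).$$
We show $\Sigma_h\ge0$ by induction on $h\le L-a$. The case $h=0$ follows from the definition of $y$.

By observation 1, term $s$ of $\Sigma_{h+1}$ is at least term $s+1$ of $\Sigma_h$ whenever the latter is non-negative. If $\Sigma_h$ has no negative term, this gives $\Sigma_{h+1}\ge0$.

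Otherwise, let $\sigma$ be the index of its last negative term. The comparison just made applies for all $s\ge\sigma$. For $s<\sigma$, observation 2 shows that term $s$ of $\Sigma_{h+1}$ is at least term $s$ of $\Sigma_h$. So $\Sigma_{h+1}$ is at least $\Sigma_h$ with one negative term removed, and is non-negative. □

#### 4.3.4 Proof of Proposition 2

Take the limiting instance $\theta_1=\dots=\theta_{L-2}=1$, $\theta_{L-1}=\theta_L=1/2$, and $\theta_i=0$ for $i>L$. There,
$$y_i=\min\Big(\Delta_1,\dots,\Delta_{L-2},\ \frac{\Delta_{L-1}}2+\frac{\Delta_L}4,\ \frac{\Delta_L}2\Big)>\frac{\Delta_{L-2}+\Delta_{L-1}}2 .$$
A template with two items $i,i'$ in slots $L-2$ and $L-1$ has $\bar g=\Delta_{L-2}+\Delta_{L-1}$ and $\bar o_i=\bar o_{i'}=1$. Give weight $(1+\epsilon)d/2$ to each of the $N-L$ cyclically consecutive pairs. For small $\epsilon$, this is strictly feasible and costs strictly less than $c_1$. Both properties persist nearby, by the continuity noted above. □

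### 4.4 Proof: Regret Upper Bound for JIE

We show that the trials cost about $c(\theta)$ per epoch, and that they supply nearly all the samples the index rule would otherwise collect.

Let $K=\lfloor\log T\rfloor+1$. Since gaps are non-negative, it suffices to bound the regret of the first $K$ epochs. Throughout, $O(\cdot)$ hides universal constants. We use
$$\log(K+1)\le H,\qquad q_1^L\ge e^{-H^2},\qquad 1/H\le d_i\le H^2 .$$
The last bounds follow from $2\gamma^2\le I(\theta_i,\theta_L)\le\log(1/q_1)$.

#### 4.4.1 Preliminaries

Realize the samples of item $i$ as an infinite i.i.d. sequence, and let $\hat\theta_{i,t}$ be the mean of its first $t$ terms. Let $B$ be the smallest number at least $2$ such that
$$tI(\hat\theta_{i,t},\theta_i)\le B+2\log t\qquad\text{for all }i\text{ and all }t\ge1 .$$
By Lemma 7, $\mathbb P[B>x]\le4Ne^{-x}$ for $x\ge2$. Since $f_k\le4k$, Pinsker's inequality gives, throughout epoch $k$,
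$$\max\big(|\hat\theta_i-\theta_i|,\ b_i-\theta_i\big)\le3\sqrt{(k+B)/t_i}.\tag{7}$$

Call an epoch *optimistic* if $b_s\ge\theta_s$ for all $s\le L$ in all its rounds. The $s$-th largest index is then at least $\theta_s$. By Lemma 7, epoch $k$ fails to be optimistic with probability $O(Lk^{-2}e^{-k})$. Non-optimistic epochs therefore contain $O(L)$ rounds in expectation.

Call an epoch *regular* if it is optimistic, has a checkpoint, and completes its plan and all its trials.

**LEMMA 3.** *There is a universal $C_1$ such that each epoch $k\ge C_1H^2$ is regular with probability at least $1-e^{-k/10}$.*

**Proof.** The epoch has at least $e^k/4$ rounds. We allow $e^k/12$ rounds for each of steps 1–3.

Every round before the checkpoint shows an item with fewer than $e^{k/2}$ samples, and samples it with conditional probability at least $e^{-H^2}$. There can be at most $N\lceil e^{k/2}\rceil$ such samples. By Markov's inequality, step 1 exceeds its allowance with probability $O(Ne^{H^2-k/2})$.

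Step 2 takes $2^{O(L)}(Nk)^{O(1)}\le e^k/12$ rounds, by Lemma 9.

Pinsker's inequality gives $\hat d_i\le2\sqrt k$. So in every epoch the total weight of the plan satisfies
$$Z_k:=\sum_\tau z_\tau\le4N\sqrt k .\tag{8}$$
The plan has at most $N$ non-zero weights, so there are at most $5N\sqrt k$ trials. Each has mean duration at most $e^{H^2}$. They need more than $e^{k/5}$ rounds with probability at most $5N\sqrt k\,e^{H^2-k/5}$. Adding the probability that optimism fails proves the lemma. □

Let $\kappa$ be the last irregular epoch, or $0$ if there is none. For a large universal constant $C_0$, define the random variables
$$\Lambda=H+B+\sqrt\kappa,\qquad k_0=\lceil C_0\Lambda^8\rceil,\qquad\epsilon_k=\frac\Lambda{\sqrt k},\qquad\delta_k=\frac{\Lambda^4}{\sqrt k}.$$
The tail bounds on $B$ and $\kappa$ give $\mathbb E\Lambda^8=O(H^8)$.

Call epoch $k$ *late* if $k_0\le k\le K$. Late epochs are regular and have $\delta_k\le C_0^{-1/2}$. The statements below about late epochs hold on every sample path. Their implied constants, through Lemma 5, do not depend on $C_0$.

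Since $(B+2\log t)/t$ is decreasing for $t\ge1$, Pinsker's inequality gives, in a late epoch,
$$t_i\ge k/H\quad\Longrightarrow\quad|\hat\theta_i-\theta_i|\le\epsilon_k .\tag{9}$$
Moreover, if $i\in S$, $|p-\theta_i|\le\epsilon_k$ and $|x-\theta_L|\le\epsilon_k\gamma q_1$, then Lemma 8 gives $|I(p,x)-1/d_i|\le3H\epsilon_k$. Since $d_i\le H^2$,
$$1/I(p,x)=d_i\,(1+O(\delta_k)).\tag{10}$$

**LEMMA 4.** *At the checkpoint of a late epoch $k$:*

*(a) $\theta_{j_s}=\theta_s$ for all $s\le L$, and $|\hat\theta_{j_L}-\theta_L|\le\epsilon_k\gamma q_1$;*

*(b) every item has $t_i\ge k/H$;*

*(c) every item outside $S$ has $t_i>27k/\gamma^2$.*

**Proof.** Put $\xi=3\sqrt{2k}\,e^{-k/4}$. For $C_0$ large, $\xi\le\gamma^2q_1/k$. By optimism and (7), $\theta_s\le b_{j_s}\le\theta_{j_s}+\xi$. As $\xi<\gamma$, this implies $\theta_{j_s}\ge\theta_s$ for all $s$. Equality follows because $\theta_1,\dots,\theta_L$ are the largest values. The rest of (a) follows from (7).

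Items of $j$ have at least $e^{k/2}$ samples, so they satisfy (b) and (c). An item $i\notin j$ has $b_i\le b_{j_L}\le\theta_L+\xi<1$. By the definition of the index,
$$k\le t_i\,I(\hat\theta_i,\theta_L+\xi).$$
The divergence is at most $I(0,\theta_L+\xi)\le\log(2/q_1)\le H$, which proves (b).

If also $i\notin S$, then $\theta_i=\theta_L$ by (a). Since $I(p,\theta_L+\xi)\le I(p,\theta_L)+2\xi/q_1$, we obtain
$$k\le B+2\log t_i+2t_i\xi/q_1 .$$
If $t_i\le27k/\gamma^2$, the right side is $O(\Lambda)$, which contradicts $k\ge k_0$. □

For the plan and base list of epoch $k$, define the true cost and the true sampling rates
$$\Gamma_k=\sum_\tau z_\tau\,\bar g(\tau)^+,\qquad\alpha_i^k=\sum_\tau z_\tau\,\bar o_i(\tau).$$
These are defined whether or not the solver finishes. If there is no checkpoint, take $z=0$.

**LEMMA 5.** *In a late epoch $k$,*
$$Z_k\le3D,\qquad\Gamma_k\le c(\theta)+O(\delta_kD),\qquad\sum_{i\in S}(d_i-\alpha_i^k)^+=O(\delta_kD).$$
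*For JIE$_1$, the same holds with $c_1(\theta)$.*

**Proof.** By Lemma 4(b) and (9), all recorded means are accurate to $\epsilon_k$. Since $2\epsilon_k<k^{-1/4}\le\gamma/2$, Lemma 4(a) gives $\hat S=S$. It also shows that $\bar g$ and $\bar o_i$ take the same values as for the base list $u^\star$. In particular $\bar g\ge0$. From (10) and the product formulas,
$$|\hat d_i-d_i|=O(\delta_k)\,d_i,\qquad|\hat g-\bar g|\le3L\epsilon_k,\qquad\sum_i|\hat o_i-\bar o_i|\le L^2\epsilon_k .\tag{11}$$
As $L^2\epsilon_k\le\delta_k$, the constraints of (3) give the first and third claims.

Take $z^\star$ from Lemma 1. By (11), its deficits in the sampling constraints of (3) sum to $O(\delta_kD)$. Cover the deficit of each item $i$ by adding that much weight to $(i,\star,\dots,\star)$. The total weight is then at most $(1+O(\delta_k))D\le2\sum_i\hat d_i$. The resulting vector is feasible for (3), with objective at most $c(\theta)+O(\delta_kD)$. Optimality of $z$, together with (11) and $Z_k\le3D$, gives the second claim.

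For JIE$_1$, we have $\alpha_i^k=\hat d_i$ and $Z_k=\sum_i\hat d_i$. The template chosen for $i$ has $\bar g\le y_i+6L\epsilon_k$. The three claims follow from (11). □

#### 4.4.2 Proof of Theorem 2

Telescoping the products in $g$ gives, for every list $u$,
$$g(u)\le\sum_{s=1}^LQ_{s-1}(u)\,(\theta_s-\theta_{u_s})^+ .\tag{12}$$

**Trial rounds.** Split their gaps as in (2). In an optimistic epoch, (7) and (12) give $g(j)\le3L\sqrt{k+B}\,e^{-k/4}$. An epoch has at most $e^{k/5}$ trial rounds. Including non-optimistic epochs, the terms $g(j)$ therefore contribute $O(L\sqrt{\log N})$ in expectation.

The factor $Q_{l-1}(j)$ in (2) is the conditional probability that the current trial ends. So the other terms have the same expected sum as $\bar g(\tau)$ summed over completed trials. The expected number of scheduled trials of $\tau$ is $z_\tau$. Hence the regret of trial rounds satisfies
$$R_{\rm tr}\le\mathbb E\sum_{k\le K}\Gamma_k+O(L\sqrt{\log N}).\tag{13}$$
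By (8), epochs before $k_0$ contribute at most $4Nk_0\sqrt K$ to the sum. By Lemma 5 and $D\le NH^2$, late epochs contribute at most $Kc(\theta)+O(N\Lambda^6\sqrt K)$. Therefore
$$R_{\rm tr}\le Kc(\theta)+O(NH^8\sqrt K).\tag{14}$$

**Index rounds.** Suppose the displayed index list $u$ has $g(u)>0$. Let $a$ be the first slot with $\theta_{u_a}\ne\theta_a$. Then $\theta_{u_a}\le\theta_a-\gamma$ and $g(u)\le Q_{a-1}(u)$. Say that an *error on item $u_a$* occurs if the user reaches slot $a$. The regret $R_{\rm ind}$ of index rounds is at most the expected number of errors.

Non-optimistic epochs contribute $O(L)$ errors in expectation. In an optimistic epoch $k$, an error on $i$ implies $b_i\ge\theta_a$. By (7), it thus implies
$$b_i\ge\theta_L\qquad\text{and}\qquad t_i\le9(k+B)/\gamma^2 .\tag{15}$$
Each error on $i$ increases $t_i$. Since $\min(k_0,K)\le\sqrt{k_0K}$, the optimistic epochs up to $\min(k_0,K)$ contain $O(N\Lambda^6\sqrt K)$ errors.

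In an epoch $k\in(k_0,K]$, there is no error on an item outside $S$. Indeed, (15) would contradict Lemma 4(c) for epoch $k-1$.

It remains to bound the number $W_i$ of errors on $i\in S$ in the epochs $k\in(k_0,K]$. At such an error, either $t_i<k/H\le kd_i$, or (9) applies. In the second case $\hat\theta_i<\theta_L\le b_i$, so $t_i\le f_k/I(\hat\theta_i,\theta_L)$. By (10), in both cases
$$t_i\le kd_i+O(\Lambda^6\sqrt K).\tag{16}$$

We compare (16) with the samples supplied by trials. For the analysis only, complete every unfinished plan using independent simulated rounding and users. Let $Y_i^k$ be the number of trials of epoch $k$, real or simulated, that sample $i$ as an item of their template. Given the history up to the checkpoint, $Y_i^k$ is a sum of independent Bernoulli variables with total mean $\alpha_i^k$. Its conditional variance is therefore at most $\alpha_i^k$. Put
$$M_i=\max_{k\le K}\Big|\sum_{h\le k}(Y_i^h-\alpha_i^h)\Big| .$$
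By (8) and Lemma 5, $\sum_i\alpha_i^k\le LZ_k=O(LN\Lambda^4)$ for every $k\le K$. Doob's inequality and the Cauchy–Schwarz inequality give
$$\sum_i\mathbb EM_i\le2\Big(N\,\mathbb E\sum_{k\le K}\sum_i\alpha_i^k\Big)^{1/2}=O(NH^3\sqrt K).\tag{17}$$

If $W_i>0$, consider the last error counted in $W_i$, and let $k$ be its epoch. The epochs $k_0,\dots,k-1$ are regular, so all their trials were real. At this error,
$$t_i\ \ge\ W_i-1+\sum_{h=k_0}^{k-1}Y_i^h\ \ge\ W_i-1+(k-k_0)d_i-\sum_{h=k_0}^K(d_i-\alpha_i^h)^+-2M_i .$$
The term $kd_i$ cancels against (16). Also $k_0d_i\le H^2\sqrt{k_0K}$, since $k_0<K$ here. Summing over $i$ and applying Lemma 5,
$$\sum_{i\in S}W_i\le O(N\Lambda^6\sqrt K)+2\sum_iM_i .$$
With (17), this gives $R_{\rm ind}=O(NH^6\sqrt K)$. Add (14), and use $K\le\log T+1$ and $c(\theta)\le c_1(\theta)\le D\le NH^2$. This proves (4). In particular JIE is uniformly good, and the lower bound gives the limit.

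**The worst-case bound.** By (8) and (13), $R_{\rm tr}=O(N\log^2(NT))$. In an index round of an optimistic epoch, (12) gives $g(u)\le\sum_io_i(u)(b_i-\theta_i)^+$. So $R_{\rm ind}$ is at most $O(L)$ plus the expected sum of $(b_i-\theta_i)^+$ over all samples taken.

Applying $I(p,x)\ge(\sqrt p-\sqrt x)^2$ twice gives $\sqrt{b_i}\le\sqrt{\theta_i}+4\sqrt{(K+B)/t_i}$. Let $T_i\le e^K$ be the final sample count of item $i$. Summing over its samples,
$$R_{\rm ind}=O\Big(\mathbb E\sum_i\sqrt{\theta_iT_i(K+B)}+NK\,\mathbb E[K+B]\Big).$$
Now $\mathbb E\sum_i\theta_iT_i$ is the expected number of clicks, which is at most $eT$. Also $\mathbb E[K+B]=O(\log(NT))$. The Cauchy–Schwarz inequality gives (5).

The proof for JIE$_1$ is identical, using its version of Lemma 5. □

## 5. CONCLUSION

Exploring one item per list is optimal for concave position rewards. It is not optimal for the usual convex discounts, and over all rewards it can lose a factor of $\min(L-1,N-L)$. JIE attains the optimal constant for every non-increasing reward function, with a remainder polynomial in the list length. We leave open the best dependence of the remainder on $\gamma$, and whether $c(\theta)$ can be computed in time polynomial in both $N$ and $L$.

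## APPENDIX

## A. SUPPORTING LEMMAS

The first lemma is the standard change-of-measure bound behind [1, Theorem 1].

**LEMMA 6.** *Let $t_i(T)$ be the number of samples of $i\in S$ in $T$ rounds. Every uniformly good algorithm has $\liminf_T\mathbb Et_i(T)/\log T\ge d_i$. Consequently, $\liminf_TR(T)/\log T\ge c(\theta)$.*

**Proof.** Obtain $\theta'$ by raising $\theta_i$ to some $x\in(\theta_L,1)$. Since $\Delta_LP_{L-1}>0$, lists containing $i$ are suboptimal under $\theta$, and lists omitting $i$ are suboptimal under $\theta'$. Let $\phi$ be the fraction of rounds that display $i$. Then $\mathbb E_\theta\phi\to0$, and $1-\mathbb E_{\theta'}\phi=o(T^{a-1})$ for all $a>0$. The chain rule and the data-processing inequality, used as in [13], give
$$\mathbb E_\theta[t_i(T)]\,I(\theta_i,x)\ge I(\mathbb E_\theta\phi,\mathbb E_{\theta'}\phi)\ge(1-o(1))\log T .$$
Letting $x\downarrow\theta_L$ proves the first claim. For any $\epsilon\in(0,1)$, the expected display counts divided by $(1-\epsilon)\log T$ are then eventually feasible in (1). □

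If $\theta$ has distinct entries, $\theta'$ can be chosen with distinct entries too. So the lemma also applies to algorithms that are uniformly good only on such parameters.

**LEMMA 7.** *Let $\hat p_t$ be the mean of the first $t$ terms of an i.i.d. Bernoulli$(p)$ sequence. For $f>1$ and $n\ge2$,*
$$\mathbb P[tI(\hat p_t,p)>f]\le2e^{-f},\qquad\mathbb P[\exists t\le n:\ \hat p_t<p,\ tI(\hat p_t,p)>f]\le e\lceil f\log n\rceil e^{-f}.$$

The first inequality is Chernoff's bound. The second is [14, Theorem 10], with sampling stopped at the first violation.

**LEMMA 8.** *Let $i\in S$, $0<\epsilon\le1/2$ and $p\in[0,1]$. If $|p-\theta_i|\le\epsilon$ and $|x-\theta_L|\le\epsilon\gamma q_1$, then*
$$|I(p,x)-I(\theta_i,\theta_L)|\le\epsilon\,(\log(1/\epsilon)+H+3).$$

**Proof.** Write $I(p,x)=-\mathrm{ent}(p)-p\log x-(1-p)\log(1-x)$, where $\mathrm{ent}$ is the binary entropy. Note that $\theta_L\ge\gamma$ and $q_L\ge q_1$. Moving the first argument from $\theta_i$ to $p$ changes the entropy by at most $\mathrm{ent}(\epsilon)\le\epsilon\log(e/\epsilon)$. It changes the other terms by at most $\epsilon|\log(q_L/\theta_L)|\le\epsilon H$. Moving the second argument from $\theta_L$ to $x$ changes each logarithm by at most $2\epsilon$. □

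**LEMMA 9.** *A basic optimal solution of (3) can be computed deterministically in $2^{O(L)}(Nk)^{O(1)}$ steps.*

**Proof.** The program has at most $N$ constraints besides non-negativity. Its coefficients are rationals of bit length polynomial in $N$ and $k$. We use the following form of the ellipsoid method [15, Section 6.5]: given a separation oracle for the dual, a basic optimal solution can be found with a number of steps and oracle calls polynomial in these two sizes.

Separation for the dual amounts to minimizing $\hat g(\tau)-\sum_iv_i\hat o_i(\tau)$ over templates, for given prices $v_i$. Set $v_i=0$ on the base list, and fix $l=l(\tau)$. With $u=\tau[j]$, the objective equals $V_l$ up to a constant depending only on $l$, where
$$V_{L+1}=0,\qquad V_m=-v_{u_m}+(1-\hat\theta_{u_m})(\Delta_m+V_{m+1}).$$
Here the $\Delta_m$ are the rounded values.

By [10], one can construct in time $2^{O(L)}N^{O(1)}$ a family of $L$-colorings of the items such that every set of at most $L$ items gets distinct colors in some member. Fix a coloring, and consider the templates whose items have distinct colors. Use as state the slot $m$ and the set $A$ of colors already used. The choices at this state are an item of $\hat S$ with a new color, or a star, which stands for $j_{m-|A|}$. At slot $l$ an item must be chosen.

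Since $V_m$ is non-decreasing in $V_{m+1}$, backward induction finds the minimum in $O(2^LLN)$ arithmetic operations. Minimizing over $l$ and over the colorings solves the separation problem. □
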